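# One Triangle Inequality: A Short Proof of the Running Time of ClusterACDM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized least squares can be solved faster when the data are clustered. Allen-Zhu, Yuan and Sridharan showed that, given an $(s,\delta)$ raw clustering of $n$ vectors in $\mathbb R^d$ and a $\lambda$-strongly convex regularizer, their algorithm ClusterACDM runs in time $\widetilde O\big(nd+\max\{\sqrt s,\sqrt{\delta n}\}\,d/\sqrt\lambda\big)$.

We give a simpler proof of this theorem. The number of iterations is controlled by a *norm* of the data matrix, so one triangle inequality reduces the theorem to the case in which every cluster consists of identical vectors. We also prove the required guarantee for accelerated coordinate descent directly, so the analysis rests on textbook facts only. As a by-product, the same running time is attained without knowing where the clusters begin and end, provided that each is stored contiguously.

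## 1 Introduction

Accelerated coordinate descent solves the dual of a regularized least-squares problem in time $\widetilde O(nd+\sqrt{n/\lambda}\,d)$. Here the data are $n$ vectors in the unit ball of $\mathbb R^d$, the regularizer is $\lambda$-strongly convex, and $\widetilde O$ suppresses a logarithm of the accuracy.

This bound ignores redundancy in the data. Suppose, as an extreme example, that the dataset consists of copies of only $s$ vectors. A rotation of the dual space then turns all but $s$ data vectors into zero, and one expects $\sqrt s$ to replace $\sqrt n$. In this paper we show that this example, together with the triangle inequality, accounts for the speed-up on approximately clustered data as well.

### 1.1 Known Result and Its Proof

An $(s,\delta)$ *raw clustering* divides the data into $s$ groups, each with mean squared pairwise distance at most $\delta$. The ClusterACDM algorithm of Allen-Zhu, Yuan and Sridharan [3] rotates each group by a Haar matrix and then calls NU_ACDM, the non-uniform accelerated coordinate descent method of [2]. Their main theorem [3, Theorem 3.5] bounds its running time by

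$$\widetilde O\Big(nd+\frac{\max\{\sqrt s,\sqrt{\delta n}\}}{\sqrt\lambda}\,d\Big).\tag{1.1}$$

The only proof we know is the original one, which has two layers.

- **The clustering estimate** [3, Appendix A.2] assumes that all data vectors have norm exactly one, and restates raw clustering in terms of inner products. It bounds the mass of $s$ distinguished coordinates from *below*, and introduces a parameter $\delta'$ to track the remaining mass. It then estimates the two classes of coordinates separately and merges the estimates.
- **The convergence of NU_ACDM** is imported from [2], where it is derived by coupling gradient descent with mirror descent in four lemmas [2, Lemmas 5.3–5.6].

The lower bound in the first layer fails for shorter vectors. For those, [3, footnote 13] suggests clustering vectors of different lengths separately.

### 1.2 Our New Results

We prove (1.1) for the same algorithm, for all data in the unit ball, and for every raw clustering.

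**Technique Behind Our Proof.** Let $A$ be the data matrix and let $h_1,\dots,h_n$ be the Haar vectors. The iteration count is governed by the norm $\|A\|_H=\sum_i\|Ah_i\|$. Replacing each data vector by a representative of its cluster gives a matrix $M$, and our clustering estimate is

$$\|A\|_H\le\|M\|_H+\|A-M\|_H\le\sqrt{sn}+n\sqrt\delta .$$

Like [3], we use orthogonality and Cauchy–Schwarz. We do not need the unit-length assumption, the second definition of clustering, the lower bound, or the parameter $\delta'$. In fact, we never compute a Haar coefficient of the data.

For the second layer, we keep the potential function of [2] but verify its decrease by expanding one square. This replaces the four lemmas and avoids mirror descent.

**A By-Product.** The matrix $M$ appears only in the analysis, so it may come from a clustering that the algorithm never sees. We use this to show that one Haar transformation of the whole dataset achieves (1.1) for all clusterings into intervals simultaneously.

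### 1.3 Other Related Work

The individual tools that we use are known. A sum of Euclidean norms already measures the complexity of NU_ACDM in [2, Theorem 2.3] and in the regression algorithms of Agarwal et al. [1]. Viewing a clustering as a Frobenius-norm approximation of the data is standard for $k$-means [7], and so is using a random member of a cluster as its center [4]. Our contribution is to combine these views in the analysis of ClusterACDM.

Square-root sampling was also analyzed by Nesterov and Stich [13], and Hanzely and Richtárik [8] extended the coupling proof of [2] to arbitrary samplings. Analyzing accelerated coordinate descent by expanding a squared distance goes back to Nesterov [12]; see also Wright [15]. Appendix A.1 applies that technique to NU_ACDM. The implicit representation of the iterates in Appendix A.2 follows Lee and Sidford [9] and Lin, Lu and Xiao [10].

The by-product uses the classical sparsity of the Haar expansion of a step function; see [6] for background. Murtagh [11] studied Haar transforms of hierarchical clusterings for data analysis.

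**Roadmap.** Section 2 fixes notation. Section 3 describes the algorithm, states the theorem and proves the clustering estimate. Section 4 states the by-product. Appendix A contains the steps that do not involve the quality of the clustering and completes the proof. Appendix B proves the by-product.

## 2 Preliminaries

### 2.1 Raw Clustering

The data matrix is $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$, with $\|a_i\|\le1$ for all $i$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 2.1** (raw clustering [3]). *An $(s,\delta)$ raw clustering is a partition of $[n]$ into nonempty sets $S_1,\dots,S_s$ such that*

$$\sum_{i,j\in S_c}\|a_i-a_j\|^2\le\delta\,|S_c|^2\qquad\text{for every }c\in[s].$$

We number the data so that every cluster is an interval of $[n]$.

### 2.2 Convex Optimization

Let $l\in\mathbb R^n$ be the vector of labels, and let $r$ be a proper, closed, $\lambda$-strongly convex regularizer with Fenchel conjugate $r^*$. The dual of minimizing $\frac1{2n}\|A^Tx-l\|^2+r(x)$ is to minimize

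$$D(y)\stackrel{\rm def}{=}\frac1{2n}\|y\|^2+\frac1n\langle y,l\rangle+r^*\Big(-\frac1nAy\Big),\qquad y\in\mathbb R^n .$$

We use one standard property of conjugates [5, Theorem 5.26 and Lemma 5.7].

**Fact 2.2.** *The function $r^*$ is convex and differentiable on $\mathbb R^d$, and for all $q,q'\in\mathbb R^d$,*

$$r^*(q+q')\le r^*(q)+\langle\nabla r^*(q),q'\rangle+\frac{\|q'\|^2}{2\lambda}.$$

Running time counts operations on real numbers. As is implicit in [3], one evaluation of $\nabla r^*$ is taken to cost $O(d)$. This is the case for ridge and elastic-net regularizers, for example.

## 3 ClusterACDM Algorithm

### 3.1 The Known Algorithm

**Definition 3.1** (cluster-based Haar matrix [3]). *The matrix $H$ has the following rows for each cluster $S_c$, where $\mathbf 1_I$ denotes the indicator vector of $I$.*

- *There is one* constant row, *$\mathbf 1_{S_c}/\sqrt{|S_c|}$.*
- *There are $|S_c|-1$* difference rows. *Starting from $S_c$, recursively split each interval of size $m\ge2$ into its first $\lfloor m/2\rfloor$ elements $I$ and the rest $J$. Each split contributes the unit vector in the direction $\mathbf 1_I/|I|-\mathbf 1_J/|J|$.*

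Call the rows $h_1,\dots,h_n$. A difference row sums to zero and is supported in one cluster. If two distinct rows have intersecting supports, then one of them is a difference row on whose support the other is constant. Hence $H$ is orthogonal.

ClusterACDM minimizes $D(H^Ty)$. To simplify the notation we multiply this objective by $n$:

$$f(y)\stackrel{\rm def}{=}nD(H^Ty)=\frac12\|y\|^2+\langle y,Hl\rangle+n\,r^*\Big(-\frac1nAH^Ty\Big).$$

The function $f$ is $1$-strongly convex. By Fact 2.2, for all $y$, $t$ and $i$,

$$f(y+t\mathbf e_i)\le f(y)+t\,\nabla_if(y)+\frac{L_i}{2}t^2,\qquad\text{where }L_i\stackrel{\rm def}{=}1+\frac{\|Ah_i\|^2}{\lambda n}.\tag{3.1}$$

---

**Algorithm 1** ClusterACDM [3], with the call to NU_ACDM [2] written out

**Input:** a clustering and a number of iterations $T$.

1. Set $K\leftarrow\sum_i\sqrt{L_i}$ and $p_i\leftarrow\sqrt{L_i}/K$.
2. Let $\tau\in(0,1)$ solve $\tau^2K^2=1-\tau$. Set $\rho\leftarrow1-\tau$ and $y\leftarrow z\leftarrow0$.
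3. Repeat $T$ times: draw $i$ with probability $p_i$ and replace $(y,z)$ by $(y^+,z^+)$, where
$$\begin{aligned}x&=\rho y+\tau z,&\qquad y^+&=x-\frac{1}{L_i}\nabla_if(x)\,\mathbf e_i,\\ w&=\rho z+\tau x,&z^+&=w-\frac{\tau}{p_i}\nabla_if(x)\,\mathbf e_i .\end{aligned}$$
4. Return $\widehat y=H^Ty$.

---

**Remark 3.2.** Steps 1–3 are exactly [2, Algorithm 1] in the Euclidean case $\beta=0$, with strong convexity parameter $1$. The step length there is $\eta=1/(\tau K^2)=\tau/\rho$, so $1/(1+\eta)=\rho$. Multiplying the objective and its convexity and smoothness parameters by $n$ does not change the iterates.

### 3.2 Our New Proof

The following is [3, Theorem 3.5], with the dependence on the accuracy made explicit.

**Theorem 3.3.** *Let $r$ be $\lambda$-strongly convex and let $\varepsilon\in(0,1)$. Given an $(s,\delta)$ raw clustering, ClusterACDM with $T=1+\lceil2K\ln(2/\varepsilon)\rceil$ returns $\widehat y$ with*

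$$\mathbb E[D(\widehat y)]-\min D\le\varepsilon\,\big(D(0)-\min D\big)$$

*in total time*

$$O\Big(\Big(nd+\frac{\max\{\sqrt s,\sqrt{\delta n}\}}{\sqrt\lambda}\,d\Big)\log\frac2\varepsilon\Big).$$

For an additive error, divide $\varepsilon$ by an upper bound on the initial gap. Only the logarithm changes.

**High-Level Intuition.** Every $O(K)$ iterations halve the error bound, and each iteration costs $O(d)$. Both statements hold for any clustering, good or bad, and we prove them in Appendix A. The quality of the clustering matters only for the size of $K$. Since $\sqrt{1+t^2}\le1+t$ for $t\ge0$,

$$K\le n+\frac{\|A\|_H}{\sqrt{\lambda n}},\qquad\text{where }\|X\|_H\stackrel{\rm def}{=}\sum_{i=1}^n\|Xh_i\|.\tag{3.2}$$

The norm $\|\cdot\|_H$ is small on perfectly clustered matrices, because most of its terms vanish. It is also small on matrices of small Frobenius norm. A raw clustering expresses $A$ as a sum of one matrix of each kind.

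**Lemma 3.4** (clustering estimate). *If $H$ is built from an $(s,\delta)$ raw clustering, then $\|A\|_H\le\sqrt{sn}+n\sqrt\delta$.*

*Proof.* By averaging over $j$ in Definition 2.1, each cluster $S_c$ has a member $j$ with $\sum_{i\in S_c}\|a_i-a_j\|^2\le\delta|S_c|$. Replace all columns of that cluster by $a_j$, and call the resulting matrix $M$. Then $\|M\|_F^2\le n$ and $\|A-M\|_F^2\le\delta n$. Moreover, $Mh_i=0$ for each of the $n-s$ difference rows.

For any matrix $X$, if at most $k$ of the vectors $Xh_i$ are nonzero, then Cauchy–Schwarz and the orthogonality of $H$ give $\|X\|_H\le\sqrt k\,\|X\|_F$. Therefore

$$\|A\|_H\le\|M\|_H+\|A-M\|_H\le\sqrt s\cdot\sqrt n+\sqrt n\cdot\sqrt{\delta n}.\qquad\square$$

## 4 ClusterACDM Without Cluster Boundaries

To get the most from (1.1), one has to choose a clustering that balances $s$ against $\delta n$. Our proof shows that a good *ordering* of the data is enough.

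**Theorem 4.1.** *Run ClusterACDM with the single cluster $[n]$. Then the conclusion of Theorem 3.3 holds for every pair $(s,\delta)$ such that the data, in their given order, admit an $(s,\delta)$ raw clustering into intervals.*

For example, list the data in the leaf order of a hierarchical clustering. Every cut of the hierarchy is then a partition into intervals, so one run matches the bound (1.1) of the best cut up to a constant factor. The proof is in Appendix B and is not needed for Theorem 3.3.

# Appendix

## A Convergence Analysis for ClusterACDM

### A.1 Number of Iterations

**Lemma A.1.** *Let $y_T$ be the value of $y$ after $T\ge1$ iterations, and let $y_0$ be its initial value. Then*

$$\mathbb E[f(y_T)]-\min f\le2e^{-(T-1)/(2K)}\big(f(y_0)-\min f\big).$$

*Proof.* Step 3 commutes with translations. We may therefore assume that $f$ has minimum value $0$ at the origin, with $y_0=z_0$ now arbitrary. Define

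$$\Phi(y,z)\stackrel{\rm def}{=}\rho f(y)+\tfrac12\|z\|^2 .$$

Fix the current pair $(y,z)$ and write $g=\nabla f(x)$. Applying (3.1) to $y^+$ and expanding $\|z^+\|^2$ gives

$$\Phi(y^+,z^+)\le\rho f(x)-\frac{\rho\,g_i^2}{2L_i}+\frac12\|w\|^2-\frac{\tau g_iw_i}{p_i}+\frac{\tau^2g_i^2}{2p_i^2}.$$

The two terms in $g_i^2$ cancel, because $\tau^2/p_i^2=\tau^2K^2/L_i=\rho/L_i$. Taking the expectation over $i$,

$$\begin{aligned}
\mathbb E_i[\Phi(y^+,z^+)]&\le\rho f(x)+\tfrac12\|w\|^2-\langle g,\tau w\rangle\\
&\overset{①}{=}\rho f(x)+\tfrac12\|w\|^2+\rho^2\langle g,y-x\rangle-\tau\langle g,x\rangle\\
&\overset{②}{\le}\rho f(x)+\tfrac\rho2\|z\|^2+\tfrac\tau2\|x\|^2+\rho^2\big(f(y)-f(x)\big)-\tau\big(f(x)+\tfrac12\|x\|^2\big)\\
&=\rho\,\Phi(y,z)-\tau^2f(x)\ \le\ \rho\,\Phi(y,z).
\end{aligned}$$

Here ① substitutes $\tau w=\rho(x-\rho y)+\tau^2x=\rho^2(x-y)+\tau x$. Inequality ② uses the convexity of $\|\cdot\|^2$, the convexity of $f$, and strong convexity in the form $0=f(0)\ge f(x)-\langle g,x\rangle+\frac12\|x\|^2$.

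Strong convexity also gives $\frac12\|y_0\|^2\le f(y_0)$, so the initial potential is at most $2f(y_0)$. Hence

$$\mathbb E[f(y_T)]\le2\rho^{T-1}f(y_0)\le2e^{-\tau(T-1)}f(y_0).$$

Finally, $K\ge1$ and $\tau K\le1$ imply $1=\tau+\tau^2K^2\le2\tau K$, so $\tau\ge1/(2K)$. $\square$

### A.2 Cost of the Operations

The next lemma is routine. We include it so that the theorem is proved for the total running time, including preprocessing.

**Lemma A.2.** *Algorithm 1 can be implemented in time $O((n+T)d)$.*

*Proof.* Each $h_i$ is a combination of at most two indicators of intervals. Prefix sums of the $a_j$ and the $l_j$ therefore give $B=AH^T$, $Hl$ and all $L_i$ in time $O(nd)$. The output $\sum_iy_ih_i$ takes time $O(n)$: record the jumps at the endpoints of the intervals and take one prefix sum. After $O(n)$ preprocessing, the alias method [14] samples from $p$ in constant time.

During the loop we store vectors $u,v$, their images $Bu,Bv$, and a scalar $\gamma>0$, such that

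$$y=u+\gamma v,\qquad z=u-\rho\gamma v .$$

Initially $u=v=0$ and $\gamma=1$. Substitution gives $x=u+\rho^2\gamma v$ and $w=u-\rho^3\gamma v$. Thus the update $\gamma\leftarrow\rho^2\gamma$ turns the stored pair $(y,z)$ into $(x,w)$. We can then compute

$$\nabla_if(x)=x_i+(Hl)_i-\Big\langle B\mathbf e_i,\ \nabla r^*\Big(-\frac{Bu+\gamma Bv}{n}\Big)\Big\rangle$$

in time $O(d)$. Passing from $(x,w)$ to $(y^+,z^+)$ changes only coordinate $i$, so it suffices to set

$$u_i\leftarrow\frac{\rho y_i^++z_i^+}{1+\rho},\qquad v_i\leftarrow\frac{y_i^+-z_i^+}{(1+\rho)\gamma}.$$

Each of $Bu$ and $Bv$ changes by a multiple of the column $B\mathbf e_i$, which again costs $O(d)$. $\square$

### A.3 Proof of Theorem 3.3

Since $f(y)=nD(H^Ty)$ and $H$ is invertible, Lemma A.1 gives the claimed accuracy for $T=1+\lceil2K\ln(2/\varepsilon)\rceil$. By (3.2) and Lemma 3.4,

$$K\le n+\frac{\sqrt s+\sqrt{\delta n}}{\sqrt\lambda}.$$

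Lemma A.2 now gives the claimed running time. $\square$

## B Proof of Theorem 4.1

Now $H$ is built from the single cluster $[n]$. Fix any $(s,\delta)$ raw clustering into intervals, and define $M$ from it as in the proof of Lemma 3.4. The bound $\|A-M\|_H\le n\sqrt\delta$ is unchanged, so it remains to estimate $\|M\|_H$.

The columns of $M$ have norm at most one, so a row $h$ supported on $m$ indices satisfies $\|Mh\|\le\|h\|_1\le\sqrt m$. In particular, the constant row contributes at most $\sqrt n$.

At depth $k\ge0$, the recursion of Definition 3.1 splits at most $2^k$ disjoint intervals. Each has a size $m$ with $2\le m\le\lceil n/2^k\rceil$, and hence $m\le2n/2^k$. If such an interval lies inside a cluster, its row satisfies $Mh=0$. At most $s-1$ of the intervals at this depth cross a boundary between clusters. Therefore

$$\|M\|_H\le\sqrt n+\sum_{k\ge0}\min\{2^k,s\}\sqrt{2n/2^k}=O(\sqrt{sn}).$$

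The last step holds because the terms with $2^k\le s$ and those with $2^k>s$ form two geometric series, each with largest term at most $\sqrt{2sn}$.

By (3.2), we get $K=O\big(n+(\sqrt s+\sqrt{\delta n})/\sqrt\lambda\big)$. Lemmas A.1 and A.2 finish the proof as before. $\square$
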